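# A Short Proof of the SDP Approximation Bounds for Norm Minimization with Concave Homogeneous Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of minimizing $\|z\|^2$ subject to $m$ constraints $z^HH_iz\ge1$, where each $H_i$ is nonzero and positive semidefinite. Luo, Sidiropoulos, Tseng and Zhang proved that its optimal value exceeds that of its semidefinite programming (SDP) relaxation by a factor of at most $27m^2/\pi$ in the real case and $8m$ in the complex case. They also proved that the values agree when $m\le2$ and $m\le3$, respectively. We give a short, self-contained proof of these statements, with the factors improved to $m^2$ and $m$. One argument covers both fields, and it uses no probability. It keeps a single eigenvector from each constraint and applies a known plank lemma, which we prove in full. Given these eigenvectors, the argument also yields a deterministic procedure that attains the factors $4m^2$ and $4m$ in polynomially many exact arithmetic operations, without solving the SDP.

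## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $m\ge1$, and let $H_1,\dots,H_m\in\mathbb F^{n\times n}$ be nonzero Hermitian positive semidefinite matrices. We study the quadratic program (QP)

$$
\begin{array}{rll}
v_{\rm qp}:=\min & \|z\|^2\\
\text{s.t.} & z^HH_iz\ge1,\quad i=1,\dots,m,\\
& z\in\mathbb F^n,
\end{array}\tag{1}
$$

and its SDP relaxation

$$
\begin{array}{rll}
v_{\rm sdp}:=\min & \mathrm{Tr}(Z)\\
\text{s.t.} & \mathrm{Tr}(H_iZ)\ge1,\quad i=1,\dots,m,\\
& Z\succeq0,\quad Z\in\mathbb F^{n\times n}\text{ Hermitian}.
\end{array}\tag{2}
$$

Here $\|\cdot\|$ is the Euclidean norm and the superscript $H$ is the conjugate transpose. Taking $Z=zz^H$ shows that $v_{\rm sdp}\le v_{\rm qp}$.

Problem (1) arises in multicast beamforming [11]. There $z$ is a vector of antenna weights, $H_i=\sum_{\ell\in\mathcal I_i}h_\ell h_\ell^H$ describes the channel to receiver $i$, and one seeks the least transmit power that serves every receiver. The problem is NP-hard [8, 11].

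The main result of Luo, Sidiropoulos, Tseng and Zhang [8, Theorems 1 and 2] is that

$$
v_{\rm qp}\le\frac{27m^2}{\pi}\,v_{\rm sdp}\quad(\mathbb F=\mathbb R),\qquad
v_{\rm qp}\le 8m\,v_{\rm sdp}\quad(\mathbb F=\mathbb C),\tag{3}
$$

and that $v_{\rm qp}=v_{\rm sdp}$ if $m\le2$ in the real case or $m\le3$ in the complex case. Their proof of (3) passes to an optimal solution of (2) of rank $O(\sqrt m)$ and samples a Gaussian vector with that covariance. It bounds the lower tail of each quadratic form by a case analysis of its spectrum, and then balances a union bound against Markov's inequality. The estimates are carried out once for each field. The later treatments known to us also rest on Gaussian sampling and tail estimates. They include the rank reduction theorem of So, Ye and Zhang [12] and the extension by He, Luo, Nie and Zhang [5] that allows an indefinite constraint.

In this paper we show that none of these steps is needed for (3). Put

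$$
\lambda:=\min_{1\le i\le m}\lambda_{\max}(H_i)>0,\qquad
\kappa:=\begin{cases}m^2,&\mathbb F=\mathbb R,\\ m,&\mathbb F=\mathbb C.\end{cases}
$$

The bound $v_{\rm sdp}\ge1/\lambda$ is immediate, and it is all that we need to know about the relaxation, because $v_{\rm qp}\le\kappa/\lambda$. This last inequality follows by maximizing one explicit function. The exact cases follow from a dimension count. Section 2.1 contains the entire proof. Section 2.2 checks that the orders $m^2$ and $m$ are best possible, and Section 3 makes the bound algorithmic.

The two lemmas that we use are known, although we prove both.

- Lemma 1 is the case of equal, centered planks in the plank theorems of Bang [2] for $\mathbb R$ and Ball [1] for $\mathbb C$. Its proof over $\mathbb C$ specializes an argument of Glazyrin, Karasev and Polyanskii [4, Theorem 1.3 and Remark 2.1], which builds on Ortega-Moreno [9]. The remark is credited there to Akopyan. Its proof over $\mathbb R$ is Bang's maximization over signs, rewritten so that the same argument applies.
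- Lemma 2 is the smallest case of the rank reduction of Barvinok [3] and Pataki [10]. For the complex case, see Huang and Zhang [6].

Our contribution is the reduction of (3) to Lemma 1, the common treatment of the two fields, and the procedure of Section 3. We are not aware of an earlier use of plank theorems to bound $v_{\rm qp}/v_{\rm sdp}$.

## 2 Performance of the SDP relaxation

### 2.1 The approximation bound

We need two lemmas. The first produces a short vector that is far from $m$ given hyperplanes.

**Lemma 1** *For any unit vectors $u_1,\dots,u_m\in\mathbb F^n$, there is a $z\in\mathbb F^n$ such that $\|z\|^2\le\kappa$ and $|u_i^Hz|\ge1$ for all $i$.*

**Proof.** Let $\varphi(r):=r$ if $\mathbb F=\mathbb R$, and $\varphi(r):=\ln r$ if $\mathbb F=\mathbb C$, with $\ln0=-\infty$. Define

$$
\Phi(z):=\sum_{j=1}^m\varphi(|u_j^Hz|)-\frac12\|z\|^2 .\tag{4}
$$

The function $e^\Phi$ is continuous and tends to $0$ at infinity. It is not identically zero, since finitely many hyperplanes do not cover $\mathbb F^n$. Hence $\Phi$ has a maximizer $z$, and $\Phi(z)$ is finite.

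The derivative of $s\mapsto\Phi(sz)$ vanishes at $s=1$, which gives

$$
\|z\|^2=\sum_{j=1}^m|u_j^Hz|\le m\|z\|\quad(\mathbb F=\mathbb R),\qquad
\|z\|^2=m\quad(\mathbb F=\mathbb C).\tag{5}
$$

Thus $\|z\|^2\le\kappa$.

Next, fix $i$ and write $z=w+au_i$, where $a=u_i^Hz$ and $w\perp u_i$. For $t\in\mathbb F$,

$$
\Phi(w+tu_i)=\underbrace{\varphi(|t|)-\frac12|t|^2}_{=:\ \psi(|t|)}
\;+\;\underbrace{\sum_{j\ne i}\varphi\big(|u_j^Hw+t\,u_j^Hu_i|\big)-\frac12\|w\|^2}_{=:\ g(t)}.\tag{6}
$$

Suppose that $|a|<1$. Over $\mathbb R$, the function $g$ is convex. Over $\mathbb C$, it equals $\ln|q|$ for a polynomial $q$, so the maximum modulus principle applies. In either case, there is a $t$ with $|t|=1$ and $g(t)\ge g(a)$. Also, $\psi$ is strictly increasing on $[0,1]$, its derivative being $1-r$ or $1/r-r$. Therefore $\Phi(w+tu_i)>\Phi(z)$, a contradiction. Hence $|u_i^Hz|\ge1$. ■

The second lemma is used only for the exact cases.

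**Lemma 2** *Suppose that $\mathbb F=\mathbb R$ and $m\le2$, or that $\mathbb F=\mathbb C$ and $m\le3$. If $Z$ is feasible for (2), then there is a $z$ feasible for (1) with $\|z\|^2\le\mathrm{Tr}(Z)$.*

**Proof.** Write $Z=UU^H$, where $U\in\mathbb F^{n\times r}$ has full column rank. Since $Z$ is feasible, $r\ge1$. If $r=1$, take $z=U$.

If $r\ge2$, the Hermitian $r\times r$ matrices form a real vector space of dimension at least $3$ over $\mathbb F=\mathbb R$ and at least $4$ over $\mathbb F=\mathbb C$. This exceeds $m$, so some Hermitian $D\ne0$ satisfies $\mathrm{Tr}(H_iUDU^H)=0$ for all $i$. Choose the sign of $D$ so that $\mathrm{Tr}(UDU^H)\ge0$. Since $UDU^H\neq0$, the matrix $D$ is then not negative semidefinite, and we can scale it so that $\lambda_{\max}(D)=1$. The matrix $U(I-D)U^H$ is feasible for (2), has trace at most $\mathrm{Tr}(Z)$, and has rank less than $r$. Induction on $r$ finishes the proof. ■

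We can now prove the theorem of [8], with smaller constants.

**Theorem 1** *For any nonzero positive semidefinite $H_1,\dots,H_m$,*

$$
\frac1\lambda\le v_{\rm sdp}\le v_{\rm qp}\le\frac\kappa\lambda .\tag{7}
$$

*In particular, $v_{\rm qp}\le m^2v_{\rm sdp}$ if $\mathbb F=\mathbb R$, and $v_{\rm qp}\le m\,v_{\rm sdp}$ if $\mathbb F=\mathbb C$. Moreover, $v_{\rm qp}=v_{\rm sdp}$ if $\mathbb F=\mathbb R$ and $m\le2$, or if $\mathbb F=\mathbb C$ and $m\le3$.*

**Proof.** Let $\lambda_i$ be the largest eigenvalue of $H_i$, with unit eigenvector $u_i$. Then

$$
\lambda_iu_iu_i^H\preceq H_i\preceq\lambda_iI .
$$

By the right inequality, every $Z$ feasible for (2) satisfies $1\le\mathrm{Tr}(H_iZ)\le\lambda_i\mathrm{Tr}(Z)$ for all $i$. Hence $v_{\rm sdp}\ge1/\lambda$.

By the left inequality, the vector $z$ of Lemma 1 satisfies $z^HH_iz\ge\lambda_i\ge\lambda$ for all $i$. Hence $z/\sqrt\lambda$ is feasible for (1), and $v_{\rm qp}\le\kappa/\lambda$.

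The last assertion follows from Lemma 2. ■

### 2.2 Worst-case examples

It was shown in [8] that the orders $m^2$ and $m$ cannot be improved. For completeness, we verify this for every $m\ge2$ with $n=2$. Padding with zeros gives the same conclusion for all $n\ge2$. In both examples each $H_i$ is an orthogonal projector of rank one, so $Z=I_2$ is feasible for (2) and $v_{\rm sdp}\le2$.

**Example 1** (the real case; this is [8, Example 1]). Let $H_i=h_ih_i^T$, where $h_i=(\cos\frac{i\pi}m,\sin\frac{i\pi}m)^T$. Any nonzero $z\in\mathbb R^2$ makes an angle of at most $\pi/(2m)$ with one of the lines $h_i^\perp$. For that $i$, we have $|h_i^Tz|\le\|z\|\sin\frac\pi{2m}$. Therefore

$$
\frac{v_{\rm qp}}{v_{\rm sdp}}\ge\frac1{2\sin^2(\pi/(2m))}\ge\frac{2m^2}{\pi^2}.
$$

**Example 2** (the complex case). We replace the grid in [8, Example 2] by a standard packing argument. The rank-one orthogonal projectors on $\mathbb C^2$ are the matrices

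$$
P(x)=\frac12\begin{pmatrix}1+x_3&x_1-\mathbf ix_2\\ x_1+\mathbf ix_2&1-x_3\end{pmatrix},
$$

where $x$ ranges over the unit sphere $S^2\subset\mathbb R^3$. They satisfy $\mathrm{Tr}(P(x)P(y))=\|x+y\|^2/4$.

Let $\delta=2/\sqrt m$, and choose a maximal set of points of $S^2$ whose pairwise Euclidean distances exceed $2\delta$. The caps of Euclidean radius $\delta$ about these points are disjoint, and each has area $\pi\delta^2=4\pi/m$. So there are at most $m$ points. List them as $p_1,\dots,p_m$, with repetitions if necessary, and set $H_i=P(p_i)$.

For a unit vector $z\in\mathbb C^2$, write $zz^H=P(y)$. By maximality, some $p_i$ lies within $2\delta$ of $-y$, and then $z^HH_iz\le\delta^2=4/m$. Hence $v_{\rm qp}\ge m/4$, and

$$
\frac{v_{\rm qp}}{v_{\rm sdp}}\ge\frac m8 .
$$

## 3 A deterministic local search

The proof of (3) in [8] also supplies a randomized algorithm, whereas Lemma 1 appeals to a global maximizer. In this section we show that the two moves in the proof of Lemma 1, rescaling $z$ and changing its component along one $u_i$, give an efficient algorithm at the cost of a factor of $4$.

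Let $T:=\{1,-1\}$ if $\mathbb F=\mathbb R$, and let $T$ be the set of $m$th roots of unity if $\mathbb F=\mathbb C$. Given unit vectors $u_1,\dots,u_m$ and a starting point $z$, specified below, we run the following procedure.

> 1. Replace $z$ by $sz$, where $s>0$ maximizes $\Phi(sz)$. That is, $s=\sum_j|u_j^Hz|/\|z\|^2$ if $\mathbb F=\mathbb R$, and $s=\sqrt m/\|z\|$ if $\mathbb F=\mathbb C$.
> 2. If $|u_i^Hz|\ge1/2$ for all $i$, return $2z$.
> 3. Otherwise, choose $i$ with $|u_i^Hz|<1/2$ and put $w=z-(u_i^Hz)u_i$. Replace $z$ by $w+tu_i$, where $t\in T$ maximizes $\Phi(w+tu_i)$. Go to Step 1.

**Lemma 3** *If $\Phi(z)$ is finite, then Step 3 increases $\Phi$ by at least $1/8$.*

**Proof.** We use (6), with $a=u_i^Hz$ and $|a|<1/2$. In the real case, $\max_{t\in T}g(t)\ge g(a)$ by convexity, so the increase is at least $\psi(1)-\psi(1/2)=1/8$.

In the complex case, $g=\ln|q|$, where $q(t)=\sum_{k=0}^{m-1}c_kt^k$. The Cauchy–Schwarz inequality and Parseval's identity on $T$ give

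$$
|q(a)|^2\le\frac{1}{1-|a|^2}\sum_{k=0}^{m-1}|c_k|^2
\le\frac43\cdot\frac1m\sum_{t\in T}|q(t)|^2
\le\frac43\max_{t\in T}|q(t)|^2 .
$$

So the increase is at least

$$
\psi(1)-\psi(1/2)-\frac12\ln\frac43=\frac12\ln3-\frac38>\frac18 .\qquad ■
$$

In the next theorem we count exact arithmetic operations, comparisons and square roots.

**Theorem 2** *Suppose that we are given $\lambda$, the set $T$, and a unit eigenvector $u_i$ for the largest eigenvalue of each $H_i$. Then a vector $x$ that is feasible for (1) and satisfies*

$$
\|x\|^2\le4\kappa/\lambda\le4\kappa\,v_{\rm sdp}
$$

*can be computed deterministically in $O(m^3(m+n))$ operations.*

**Proof.** After Step 1, the relations (5) hold. Hence any vector $y$ returned by the procedure satisfies

$$
\|y\|^2\le4\kappa,\qquad |u_i^Hy|\ge1\quad\text{for all }i.\tag{8}
$$

As in the proof of Theorem 1, $x=y/\sqrt\lambda$ then has the required properties.

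It remains to count the steps. Step 1 never decreases $\Phi$. Since $\varphi(r)\le r$, we always have $\Phi(z)\le m\|z\|-\frac12\|z\|^2\le m^2/2$.

In the real case, start from $z=u_1$. Then $\Phi$ is positive throughout, so Step 1 is well defined. By Lemma 3, Step 3 is executed at most $4m^2$ times.

In the complex case, first run the real procedure in $\mathbb C^n\cong\mathbb R^{2n}$, with the inner product $\mathrm{Re}(u^Hz)$. By (8), its output $z_0$ satisfies $\|z_0\|^2\le4m^2$ and $|u_j^Hz_0|\ge|\mathrm{Re}(u_j^Hz_0)|\ge1$ for all $j$. The complex function $\Phi$ therefore satisfies $\Phi(z_0)\ge-2m^2$. Start the complex procedure from $z_0$. Then $\Phi$ stays finite, so $z\ne0$ throughout, and Step 3 is executed at most $20m^2$ more times.

Each pass needs $O(m)$ inner products. By (6), choosing $t$ amounts to comparing $|T|$ sums or products of $m-1$ absolute values. A pass thus costs $O(m(m+n))$ operations. ■

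Since $4<27/\pi$ and $4<8$, the guarantees of Theorem 2 are also stronger than (3).

## 4 Discussion

We have derived the bounds of [8] from the eigenvalue estimate $v_{\rm sdp}\ge1/\lambda$ and one maximization. The proof also explains why the two fields behave differently. The functions $|t|$ and $\ln|t|$ are, up to scaling, the fundamental solutions of the Laplacian on the line and in the plane, and this is why $g$ obeys a maximum principle. In (5), each constraint then contributes up to $\|z\|$ to $\|z\|^2$ over $\mathbb R$, but exactly $1$ over $\mathbb C$.

Our results concern optimal values and the procedure of Section 3. We have not reproved the success probabilities of the Gaussian rounding in [8], or the results there on limited phase spread and on the maximization problem. Nor does Theorem 2 suggest discarding the SDP in practice, since $v_{\rm sdp}$ can be a much better lower bound than $1/\lambda$. For $H_i=e_ie_i^T$ with $n=m$, we have $v_{\rm qp}=v_{\rm sdp}=m$, while $1/\lambda=1$.

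Finally, we have not determined the exact worst-case ratio. In the complex case, Theorem 1 and Example 2 place it between $m/8$ and $m$. In the real case, one can narrow the gap by citing the zone theorem of Jiang and Polyanskii [7]. It implies that, for any unit vectors $u_1,\dots,u_m\in\mathbb R^n$, some unit vector $z$ satisfies $|u_i^Tz|\ge\sin(\pi/(2m))$ for all $i$. Using this in place of Lemma 1 gives

$$
v_{\rm qp}\le\frac{v_{\rm sdp}}{\sin^2(\pi/(2m))},
$$

which is within a factor of $2$ of Example 1.
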